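\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Minimax rates for learning with\\ average smoothness of any order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rates in nonparametric regression usually involve a H\"older constant, which is determined by the worst point of the input space. Average smoothness replaces this constant by the mean of local H\"older constants under the unknown input distribution. The existing theory covers orders $\beta\le1$. For agnostic learning in dimension $d$ it leaves a gap between the upper bound $n^{-\beta/(d+2\beta)}$ and the lower bound $n^{-\beta/(d+\beta)}$. We show that for $\beta<d$ the minimax rate is $n^{-\beta/(d+\beta)}$, without logarithmic factors. Thus arbitrary label noise costs only a constant factor. More generally, we determine the minimax rates of noise-free learning, least squares regression, and agnostic learning for every order $\beta>0$ and every moment of the local constants. The bounds match up to constants, except at critical parameter values, where they match up to logarithms. The upper bounds need only a quantitative Lusin property of the target function.
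\end{abstract}

\noindent{\bf Key words and phrases.} Average smoothness; agnostic learning; minimax rate; Lusin property; Whitney extension theorem; convergence in probability.

\section{Introduction}\label{intro}

Smoothness assumptions are the usual way to obtain learning rates in nonparametric regression, see \citet{Stone1982} and \citet{GKKW2002}. If the input distribution is arbitrary, the standard assumption is a bound on a H\"older norm. This norm becomes large, or infinite, as soon as the function is irregular somewhere, even if inputs hardly ever fall there. \citet{AGK2021} therefore proposed to attach a local Lipschitz constant to each point and to bound only its mean under the input distribution. The resulting function class depends on that distribution and is unknown to the learner.

This paper determines how fast such classes can be learned, with and without noise, and for smoothness of any order.

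Let $\cX$ be a metric space, and let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with distribution $\PP$ on $\cX\times[0,1]$. We write $\mu$ for the distribution of $X$. A learning rule maps the sample to a measurable function $\hat f:\cX\to\R$. Let $\ell:[0,1]\times\R\to[0,\infty)$ be a continuous loss function which is convex and $1$-Lipschitz in its second argument, and put
$$
  \cR(f):=\E\,\ell(Y,f(X)).
$$
The main example is the absolute loss $\ell(y,u)=|y-u|$. We compare $\hat f$ with a function $f$ that is smooth on average. In \emph{noise-free learning} $Y=f(X)$, and in \emph{least squares regression} $\E(Y|X)=f(X)$. In \emph{agnostic learning} nothing is assumed about $Y$, and the quantity of interest is the excess risk $\E\,\cR(\hat f)-\cR(f)$.

The best previous bounds known to us are due to \citet{HKK2023}. They consider the absolute loss, spaces of dimension $d$, and local H\"older constants of order $\beta\le1$ with mean at most $L$. Up to logarithmic factors, they show that the noise-free minimax rate is
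\begin{equation}\label{fast}
  L^{d/(d+\beta)}\,n^{-\beta/(d+\beta)},
\end{equation}
and that the agnostic minimax rate lies between (\ref{fast}) and
\begin{equation}\label{slow}
  L^{d/(d+2\beta)}\,n^{-\beta/(d+2\beta)}.
\end{equation}
They leave this gap open. \citet{HKK2024} attain (\ref{slow}) with an efficient algorithm.

We prove that (\ref{fast}) is the exact order of both minimax risks whenever $0<\beta<d$. This is a special case of the following result. Suppose that the local constants of order $\beta>0$ have $L_p(\mu)$-norm at most $L$, where $0<p<\infty$, and put $N:=n/L^{d/\beta}$. Then the minimax risk is of order $N^{-a}$ with the exponent $a$ given below.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Problem & Error & Exponent $a$\\
\hline
noise-free & $\E\int|\hat f-f|^q\,d\mu$ & $\min\bigl\{\frac{\beta p}{\beta p+d},\frac{\beta q}{d}\bigr\}$\\
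least squares & $\E\int(\hat f-f)^2\,d\mu$ & $\min\bigl\{\frac{\beta p}{\beta p+d},\frac{2\beta}{2\beta+d}\bigr\}$\\
agnostic, absolute loss & $\E\,\cR(\hat f)-\cR(f)$ & $\min\bigl\{\frac{\beta p}{\beta p+d},\frac{\beta}{d},\frac12\bigr\}$\\[1mm]
\hline
\end{tabular}
\end{center}
If a minimum is attained more than once, our upper and lower bounds differ by a logarithmic factor. In the noise-free problem we also find the exact order of $\E\,\mu(|\hat f-f|>\delta)$, with one rule for all $\delta$. The rules use $\beta$, but not $p$, $L$, or $\mu$. They are not computationally efficient. For $p=1$ and the cube, Example \ref{ex.fast} gives a fast agnostic algorithm which loses only logarithmic factors.

A function that is smooth on average coincides, outside a set of small probability, with a H\"older function on the whole space. The exceptional set shrinks as the permitted H\"older norm grows. Hence the difference of two consecutive H\"older functions has a large norm only if it vanishes with high probability. We discretize these differences without enlarging their supports and learn all of them simultaneously.

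Several ingredients have a history. Restricting a function to a Lusin set, extending it, and measuring the error in probability is the argument by which \citet{CDX2016} prove denseness; see also \citet{HSW1989}. Lemma \ref{lem.lusin} is a quantitative form of this step. Its proof by Whitney's theorem follows \citet{CZ1961} and \citet{Liu1977}, and for $\beta\le1$ sublevel sets of the local constant are already used by \citet{AGK2021}. Our rules are built from multiplicative weight updates, for which we refer to \citet{LW1994}, \citet{CBL2006}, and \citet{CBMS2007}. Chaining inside a sequential algorithm was developed by \citet{GG2015}. Sequential regression that adapts to local H\"older constants was studied by \citet{KCB2020} and \citet{LGW2025}.

Section \ref{average} defines average smoothness of arbitrary order. Section \ref{extension} collects the extension theorems and the entropy bound that we need. The results, their proofs, and some examples are in Section \ref{results}.

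\section{Average smoothness}\label{average}

We work in one of two settings.
\begin{itemize}
\item[(M)] $(\cX,\rho)$ is a metric space of diameter at most $1$, and $0<\beta\le1$. There are $A_0,d>0$ such that, for every $\varepsilon\in(0,1]$, at most $A_0\varepsilon^{-d}$ closed balls of radius $\varepsilon$ suffice to cover $\cX$.
\item[(C)] $\cX=[0,1]^d$ with $\rho(x,x')=\|x-x'\|_\infty$, and $\beta>0$ is arbitrary.
\end{itemize}
In setting (C), let $\Pi$ be the space of polynomials of degree less than $\beta$. In setting (M), let $\Pi$ be the space of constant functions.

\begin{definition}\label{def.average}
The \emph{local H\"older constant} of $f:\cX\to[0,1]$ at $x\in\cX$ is
$$
 \Lambda_f(x):=\inf\bigl\{M\ge0:\ \exists\,T\in\Pi\ \ \forall x'\in\cX\quad |f(x')-T(x')|\le M\rho(x,x')^\beta\bigr\},
$$
where $\inf\emptyset=\infty$. Let $\mu$ be a Borel probability measure on $\cX$, $p\in(0,\infty)$, and $L\ge1$. The \emph{strong class} $\cS_{p,L}(\mu)$ consists of all measurable $f:\cX\to[0,1]$ with $\int\Lambda_f^p\,d\mu\le L^p$. The \emph{weak class} $\cW_{p,L}(\mu)$ consists of those with
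$$
  \mu(\Lambda_f>M)\le(L/M)^p\qquad\text{for all } M>0.
$$
\end{definition}

The function $\Lambda_f$ is measurable by Lemma \ref{lem.lusin} below. Markov's inequality gives $\cS_{p,L}(\mu)\subset\cW_{p,L}(\mu)$. The choice $x'=x$ in the definition forces $T(x)=f(x)$. For $\beta\le1$ we therefore have
$$
  \Lambda_f(x)=\sup_{x'\ne x}\frac{|f(x)-f(x')|}{\rho(x,x')^\beta},
$$
and for $p=1$ we recover the classes of \citet{AGK2021} and \citet{HKK2023}.

For the lower bounds, the dimension of $\cX$ must not be smaller than $d$. We use the following condition.
\begin{itemize}
\item[(P)] There is $b\in(0,1]$ such that, for every integer $K\ge1$, there are $x_0,\ldots,x_K\in\cX$ with $\rho(x_0,x_i)\ge b$ for $i\ge1$ and $\rho(x_i,x_j)\ge bK^{-1/d}$ for $1\le i<j\le K$.
\end{itemize}
The cube satisfies (P), as does every space whose covering numbers are at least a constant multiple of $\varepsilon^{-d}$. To see this, fix two distinct points and take $2K$ points whose mutual distances are at least of order $K^{-1/d}$. Each of the latter is far from one of the two fixed points, so $K$ of them are far from the same one.

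\section{Extension theorems and metric entropy}\label{extension}

For $\beta\le1$, the norm of the H\"older space $C^\beta(\cX)$ is the maximum of the supremum norm and the $\beta$-H\"older constant. In setting (C), write $\beta=k+s$ with an integer $k\ge0$ and $s\in(0,1]$. The norm is then the maximum of the supremum norms of all derivatives of order at most $k$ and the $s$-H\"older constants of those of order $k$.

The first extension theorem is due to \citet{McShane1934}.

\begin{theorem}[McShane extension theorem]\label{thm.mcshane}
Let $(\cX,\rho)$ be a metric space, $F\subset\cX$, and $0<\beta\le1$. Every $f:F\to\R$ with $|f(x)-f(x')|\le M\rho(x,x')^\beta$ on $F$ has an extension to $\cX$ which satisfies the same inequality.
\end{theorem}

For higher orders we use the theorem of \citet{Whitney1934} in the form given by \citet[Chap.~VI, Thm.~4]{Stein1970}.

\begin{theorem}[Whitney extension theorem]\label{thm.whitney}
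In setting (C), let $F\subset\cX$ be closed. Suppose that polynomials $T_x\in\Pi$, $x\in F$, satisfy
$$
 |D^\alpha T_x(x)|\le M,\qquad |D^\alpha(T_x-T_{x'})(x)|\le M\rho(x,x')^{\beta-|\alpha|}
$$
for all $x,x'\in F$ and all multi-indices with $|\alpha|<\beta$. Then there is $g\in C^\beta(\cX)$ with $g(x)=T_x(x)$ on $F$ and $\|g\|_{C^\beta}\le CM$, where $C$ depends only on $d$ and $\beta$.
\end{theorem}

Let $E$ be a normed space of bounded measurable functions on a measurable space $\cX$. We say that $E$ has \emph{entropy exponent} $\gamma>0$, with constant $A$, if for every $\varepsilon\in(0,1]$ its unit ball has an $\varepsilon$-net in the supremum norm consisting of at most $\exp(A\varepsilon^{-\gamma})$ measurable functions. The next result goes back to \citet{KT1959}. We include the argument for (M), because the absence of a logarithm matters here.

\begin{theorem}\label{thm.entropy}
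In both settings, $C^\beta(\cX)$ has entropy exponent $\gamma=d/\beta$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{thm.entropy}]
For (C) see \citet[Thm.~2.7.1]{VW1996}. For (M), let $S_i$ be a $2^{-i/\beta}$-net of $\cX$ with $|S_i|\le A_02^{i\gamma}$. For $g$ in the unit ball, record the integers $\lfloor2^ig(x)\rfloor$ for $x\in S_i$ and $0\le i\le I$. At level $0$ each entry has at most three possible values. For $i\ge1$, the value of $g$ at a point of $S_i$ is within $2^{1-i}$ of its value at the nearest point of $S_{i-1}$. Given level $i-1$, each entry of level $i$ thus has at most six possible values. Hence there are at most $\exp(C2^{I\gamma})$ records. Two functions with the same record differ by at most $3\cdot2^{-I}$ everywhere.
\end{proof}

\section{Results}\label{results}

Let $(E,\|\cdot\|_E)$ have entropy exponent $\gamma$. We write $[u]:=\min\{1,\max\{0,u\}\}$ for clipping to $[0,1]$. The notation $a\lesssim a'$ means $a\le Ca'$, where $C$ may depend on $E$, $\cX$, $\beta$, $p$, and $q$, but not on $n$, $L$, $\delta$, $f$, or $\PP$. We prove the upper bounds for the following class.

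\begin{definition}\label{def.lusin}
For $p\in(0,\infty)$ and $L\ge1$, the \emph{Lusin class} $\cL_{p,L}(\mu)$ consists of all measurable $f:\cX\to[0,1]$ such that for every $M\ge L$ there is $g\in E$ with
$$
  \|g\|_E\le M\qquad\text{and}\qquad\mu(f\ne g)\le(L/M)^p.
$$
\end{definition}

If $\mu$ is an atomless measure on the cube, this class contains the indicator function of every finite set. It then satisfies no uniform law of large numbers, and bracketing arguments do not apply to it.

We need three lemmas. The first shows that average smoothness implies the Lusin property.

\begin{lemma}\label{lem.lusin}
Assume (M) or (C), and let $E=C^\beta(\cX)$. There is $\kappa\ge1$, depending only on $d$ and $\beta$, with the following property. For every $f:\cX\to[0,1]$ and $M\ge0$, the set $F:=\{\Lambda_f\le M\}$ is closed. If $M\ge1$, then $f$ coincides on $F$ with some $g\in E$ with $\|g\|_E\le\kappa M$. In particular,
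$$
  \cW_{p,L}(\mu)\subset\cL_{p,\kappa L}(\mu).
$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem.lusin}]
Let $x_i\in F$ converge to $x$. Choose $T_i\in\Pi$ with $|f-T_i|\le(M+1/i)\rho(x_i,\cdot)^\beta$. Then $|T_i|\le M+2$ on $\cX$. Since $\Pi$ is finite-dimensional, a subsequence converges uniformly to some $T_x\in\Pi$, and
\begin{equation}\label{taylor}
  |f(x')-T_x(x')|\le M\rho(x,x')^\beta,\qquad x'\in\cX.
\end{equation}
Hence $F$ is closed. Constant sequences show that every $x\in F$ has a polynomial $T_x$ satisfying (\ref{taylor}). Note that $T_x(x)=f(x)$.

Now let $M\ge1$. If $F$ is empty, take $g=0$. In setting (M), inequality (\ref{taylor}) shows that $f$ has H\"older constant at most $M$ on $F$. We apply Theorem \ref{thm.mcshane} and clip the extension.

In setting (C), scaling and the equivalence of norms on $\Pi$ give
\begin{equation}\label{markov}
  \sup_Q|D^\alpha T|\le Ch^{-|\alpha|}\sup_Q|T|
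\end{equation}
for all $T\in\Pi$ and all cubes $Q$ of side length $h$. We have $|T_x|\le2M$ on $\cX$, so $|D^\alpha T_x(x)|\le2CM$. Distinct points $x,x'\in F$ lie in a common cube $Q\subset\cX$ of side length $h=\rho(x,x')$. On $Q$ we have $|T_x-T_{x'}|\le2Mh^\beta$ by (\ref{taylor}). Therefore $|D^\alpha(T_x-T_{x'})(x)|\le2CMh^{\beta-|\alpha|}$, and Theorem \ref{thm.whitney} provides $g$.

Finally, let $f\in\cW_{p,L}(\mu)$ and $M'\ge\kappa L$. The choice $M=M'/\kappa$ gives $\|g\|_E\le M'$ and $\mu(f\ne g)\le(\kappa L/M')^p$.
\end{proof}

The second lemma provides nets which make no error where the approximated function vanishes. They do not depend on $\mu$. For integers $i\ge0$ put
$$
  \cU_i:=\bigl\{[g]-[g']:\ \|g\|_E\le2^i,\ \|g'\|_E\le2^i\bigr\}.
$$

\begin{lemma}\label{lem.nets}
There are a constant $A_1$ and finite sets $\cN_{i,k}$ of measurable functions, $i,k\ge0$, with $\cN_{i,0}=\{0\}$ and $\log|\cN_{i,k}|\le A_12^{(i+k)\gamma}$, such that for every $u\in\cU_i$ some $h\in\cN_{i,k}$ satisfies
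$$
  |u-h|\le2^{-k}\,\one_{\{u\ne0\}}.
$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem.nets}]
The case $k=0$ holds because $|u|\le1$. Let $k\ge1$ and $\varepsilon:=2^{-k-1}$. Take a $2^{-i-k-2}$-net of the unit ball of $E$, multiply its elements by $2^i$, clip them, and form all differences. This gives an $\varepsilon$-net of $\cU_i$ with at most $\exp(2A2^{(i+k+2)\gamma})$ elements. Replace each element $h$ by $\operatorname{sign}(h)\max\{|h|-\varepsilon,0\}$. If $\|u-h\|_\infty\le\varepsilon$, the new function is within $2\varepsilon$ of $u$ and vanishes wherever $u$ does.
\end{proof}

We put $c_{i,k}:=(2A_1+B)2^{(i+k)\gamma}$, where $B$ is so large that $\sum_{i,k\ge0}\exp(-B2^{(i+k)\gamma})\le1$. Then
\begin{equation}\label{kraft}
 \sum_{i,k\ge0}|\cN_{i,k}|\,e^{-c_{i,k}}\le1,\qquad
 \sum_{i\ge0,\,k\ge1}|\cN_{i,k}|\,|\cN_{i,k-1}|\,e^{-c_{i,k}}\le1 .
\end{equation}

The third lemma concerns \emph{sequential rules}, which produce a function $f_t$ from the first $t-1$ observations. It combines the update of \citet{CBMS2007} with the betting argument of \citet{OP2016}. Clipping is handled in the manner of \citet{CO2018}.

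\begin{lemma}\label{lem.prod}
Let $(v_a,\eta_a,c_a)$ be a finite family consisting of measurable functions $v_a$ and numbers $\eta_a>0$, $c_a\ge0$ with $\eta_a\|v_a\|_\infty\le1/2$. There is a sequential rule with values in $[0,1]$ such that, for all data $(x_t,y_t)_{t\le n}$, all $f:\cX\to[0,1]$, and all $\lambda_a\in[0,1]$,
\begin{multline*}
 \sum_{t=1}^n\bigl(\ell(y_t,f_t(x_t))-\ell(y_t,f(x_t))\bigr)
 \le\sum_a\frac{e^{-c_a}}{\eta_a}
 +\sum_a\lambda_a\Bigl(\eta_a\sum_{t=1}^nv_a(x_t)^2+\frac{c_a}{\eta_a}\Bigr)\\
 +\sum_{t=1}^n\Bigl|f(x_t)-\sum_a\lambda_av_a(x_t)\Bigr|.
\end{multline*}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem.prod}]
Start with $w_{a,1}:=e^{-c_a}$. At step $t$, put $z_t:=\sum_aw_{a,t}v_a$ and $f_t:=[z_t]$. Let $s_t'\in[-1,1]$ be the right derivative of $\ell(y_t,\cdot)$ at $f_t(x_t)$. Put $s_t:=s_t'$ if $s_t'(z_t(x_t)-f_t(x_t))\ge0$, and $s_t:=0$ otherwise. Update
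$$
  w_{a,t+1}:=w_{a,t}\bigl(1-\eta_as_tv_a(x_t)\bigr).
$$
For $u\in[0,1]$ we have
\begin{equation}\label{linear}
 \ell(y_t,f_t(x_t))-\ell(y_t,u)\le s_t'(f_t(x_t)-u)\le s_t(z_t(x_t)-u).
\end{equation}
The first inequality is convexity. The second is clear in the first case of the definition of $s_t$. In the other case, either $f_t(x_t)=1$ and $s_t'<0$, or $f_t(x_t)=0$ and $s_t'>0$, so the middle term is not positive.

The update rule gives
\begin{equation}\label{wealth}
  \sum_ts_tz_t(x_t)=\sum_a\frac{e^{-c_a}-w_{a,n+1}}{\eta_a}.
\end{equation}
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, it also gives
$$
  \log w_{a,n+1}\ge-c_a-\eta_a\sum_ts_tv_a(x_t)-\eta_a^2\sum_tv_a(x_t)^2.
$$
We have $\lambda_a\log w\le w$ for all $w>0$. Therefore
\begin{equation}\label{single}
 -\lambda_a\sum_ts_tv_a(x_t)\le\lambda_a\Bigl(\eta_a\sum_tv_a(x_t)^2+\frac{c_a}{\eta_a}\Bigr)+\frac{w_{a,n+1}}{\eta_a}.
\end{equation}
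Sum (\ref{single}) over $a$ and add (\ref{wealth}). The final weights cancel, and we obtain a bound for $\sum_ts_t(z_t-\sum_a\lambda_av_a)(x_t)$. The assertion follows from (\ref{linear}) with $u=f(x_t)$ and from $|s_t|\le1$.
\end{proof}

To state the rates, put
$$
  N:=\frac{n}{L^\gamma},\qquad\theta:=\frac{p}{p+\gamma},\qquad
  \Psi_N(a_1,\ldots,a_m):=N^{-\min_ia_i}\bigl(\log(eN)\bigr)^{m_*-1},
$$
where $m_*$ is the number of indices at which the minimum is attained. For $\gamma=d/\beta$ we have $\theta=\beta p/(\beta p+d)$.

\begin{theorem}\label{thm.upper}
Let $E$ have entropy exponent $\gamma$. For each part below there is a learning rule with values in $[0,1]$, depending only on $E$, $n$, and in part (iii) on $\ell$, such that the bound holds for all $p\in(0,\infty)$, $1\le L\le n^{1/\gamma}$, all $\PP$, and all $f\in\cL_{p,L}(\mu)$.
\begin{enumerate}
\item If $Y=f(X)$ almost surely, then for all $\delta\in(0,1]$ and $q>0$,
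\begin{align}
 \E\,\mu(|\hat f-f|>\delta)&\lesssim\min\{1,(\delta^\gamma N)^{-\theta}\},\label{tail}\\
 \E\int|\hat f-f|^q\,d\mu&\lesssim\Psi_N(\theta,q/\gamma).\label{moment}
\end{align}
\item If $\E(Y|X)=f(X)$ almost surely, then
$$
 \E\int(\hat f-f)^2\,d\mu\lesssim\Psi_N\bigl(\theta,2/(2+\gamma)\bigr).
$$
\item Without any assumption on $Y$,
$$
 \E\,\cR(\hat f)-\cR(f)\lesssim\Psi_N(\theta,1/\gamma,1/2).
$$
\end{enumerate}
In settings (M) and (C), the same bounds hold for all $f\in\cW_{p,L}(\mu)$, with $\gamma=d/\beta$.
\end{theorem}

If $p=1$ and $\beta<d$, then $\theta=\beta/(d+\beta)$ is strictly smaller than both $1/\gamma$ and $1/2$. The bound in (iii) is then exactly (\ref{fast}).

\begin{proof}[\bf Proof of Theorem \ref{thm.upper}]
The last assertion follows from the others by Theorem \ref{thm.entropy} and Lemma \ref{lem.lusin}. Replacing $L$ by $\kappa L$ changes only the constants. If $\kappa L>n^{1/\gamma}$, then $N$ is bounded and there is nothing to prove, since all left-hand sides are at most $1$.

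Let $f\in\cL_{p,L}(\mu)$. Put $g_0:=0$, and choose $g_1,g_2,\ldots\in E$ such that
$$
  \|g_j\|_E\le2^jL,\qquad\mu(f\ne g_j)\le2^{-jp},\qquad j\ge0.
$$
Let $i_0:=\lceil\log_2L\rceil$. For $j\ge1$ put $u_j:=[g_j]-[g_{j-1}]\in\cU_{i_0+j}$ and $D_j:=\{u_j\ne0\}$. Lemma \ref{lem.nets} gives $u_{j,k}\in\cN_{i_0+j,k}$ such that
\begin{equation}\label{basic}
 |u_j-u_{j,k}|\le2^{-k}\one_{D_j},\qquad\text{where}\quad\mu(D_j)\le(1+2^p)2^{-jp}.
\end{equation}
Moreover, for all $j,k\ge0$,
\begin{equation}\label{cost}
 c_{i_0+j,k}\lesssim\frac nN\,2^{(j+k)\gamma}.
\end{equation}
The functions $g_j$ and $u_{j,k}$ do not depend on the sample and are used only in the analysis.

\medskip\noindent
Part (i). Fix $k\ge1$. Give each pair $(i,h)$ with $i\ge0$ and $h\in\cN_{i,k}$ the initial weight $e^{-c_{i,k}}$. At step $t$, let $f_t^k(x)$ be the smallest weighted median of the values $h(x)$. Say that a function \emph{errs} at step $t$ if its value at $X_t$ differs from $Y_t$ by more than $2^{-k}$. After each step, halve the weights of all pairs whose function errs.

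The initial total weight is at most $1$ by (\ref{kraft}). Whenever $f_t^k$ errs, pairs carrying at least half of the weight err too, so the total weight is multiplied by at most $3/4$. Let $Z_k$ be the number of steps $t\le n$ at which $f_t^k$ errs, and let $Z(h)$ be the corresponding number for $h\in\cN_{i,k}$. Then $e^{-c_{i,k}}2^{-Z(h)}\le(3/4)^{Z_k}$, which gives $Z_k\le4(Z(h)+c_{i,k})$.

Since $[g_j]\in\cU_{i_0+j}$, some $h\in\cN_{i_0+j,k}$ is uniformly within $2^{-k}$ of $[g_j]$. This function can err only if $f(X_t)\ne g_j(X_t)$. By (\ref{cost}),
$$
  \frac{\E Z_k}{n}\lesssim2^{-jp}+\frac{2^{(j+k)\gamma}}{N},\qquad j\ge0.
$$
If $2^{k\gamma}\le N$, take $j=\lfloor\log_2(N2^{-k\gamma})/(p+\gamma)\rfloor$. Otherwise use $Z_k\le n$. In both cases
\begin{equation}\label{mistakes}
  \E Z_k\lesssim n\,(2^{k\gamma}/N)^\theta.
\end{equation}

We now combine the accuracies. Put $\varphi_t^0:=1/2$. For $k\ge1$, let $\varphi_t^k(x)$ be the point closest to $f_t^k(x)$ in the closed interval with centre $\varphi_t^{k-1}(x)$ and radius $3\cdot2^{-k}$. The sequence converges, and we put $f_t:=[\lim_k\varphi_t^k]$. Suppose that $|f_t^k(X_t)-Y_t|\le2^{-k}$ for all $k\le K$. By induction, $\varphi_t^k(X_t)=f_t^k(X_t)$ for $1\le k\le K$. Consequently
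$$
  |f_t(X_t)-Y_t|\le2^{-K}+\sum_{k>K}3\cdot2^{-k}=4\cdot2^{-K}.
$$
Choose $K$ with $4\cdot2^{-K}\le\delta<8\cdot2^{-K}$. Since $X_t$ is independent of $f_t$, inequality (\ref{mistakes}) yields
$$
 \sum_{t=1}^n\E\,\mu(|f_t-f|>\delta)\le\sum_{k=1}^K\E Z_k\lesssim n\,(\delta^\gamma N)^{-\theta}.
$$
Let $\hat f$ be the pointwise median of $f_1,\ldots,f_n$. If $|\hat f(x)-f(x)|>\delta$, the same holds for at least half of the $f_t$. This proves (\ref{tail}). Integration over $\delta$ gives
$$
 \E\int|\hat f-f|^q\,d\mu\lesssim N^{-q/\gamma}+N^{-\theta}\int_{N^{-1/\gamma}}^1\delta^{q-1-\gamma\theta}\,d\delta,
$$
and (\ref{moment}) follows.

\medskip\noindent
Part (ii). For every finite set $S$ of triples $(i,k,h)$ with $h\in\cN_{i,k}$, put
$$
  F_S:=\Bigl[\sum_{(i,k,h)\in S}h\Bigr],\qquad c(S):=\sum_{(i,k,h)\in S}c_{i,k}.
$$
By (\ref{kraft}), $\sum_Se^{-c(S)}=\prod_{(i,k,h)}(1+e^{-c_{i,k}})\le e$. Let $f_t$ be the weighted mean of the functions $F_S$ with weights
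$$
  \exp\Bigl(-c(S)-\frac12\sum_{t'<t}\bigl(Y_{t'}-F_S(X_{t'})\bigr)^2\Bigr).
$$
For $y\in[0,1]$, the function $u\mapsto e^{-(y-u)^2/2}$ is concave on $[0,1]$. Hence step $t$ multiplies the total weight by at most $e^{-(Y_t-f_t(X_t))^2/2}$. Comparing the final total weight with the final weight of $S$ gives
$$
  \sum_t(Y_t-f_t(X_t))^2\le\sum_t(Y_t-F_S(X_t))^2+2c(S)+2.
$$
Put $\hat f:=n^{-1}\sum_tf_t$. Taking expectations and using $\E(Y|X)=f(X)$ and convexity, we obtain
\begin{equation}\label{oracle}
 \E\int(\hat f-f)^2\,d\mu\le\int(F_S-f)^2\,d\mu+\frac{2c(S)+2}{n}.
\end{equation}

Let $J:=\lfloor\log_2N/(p+\gamma)\rfloor$. For $1\le j\le J$ put
$$
  \delta_j:=\bigl(2^{j(p+\gamma)}/N\bigr)^{1/(2+\gamma)}\le1,
$$
and choose $k_j\ge0$ with $\delta_j/2<2^{-k_j}\le\delta_j$. Let $S$ consist of the triples $(i_0+j,k_j,u_{j,k_j})$, $1\le j\le J$. By (\ref{cost}),
$$
  \frac{c(S)}n\lesssim\sum_{j=1}^J\frac{2^{j\gamma}\delta_j^{-\gamma}}{N}=\sum_{j=1}^J2^{-jp}\delta_j^2.
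$$
Since $\sum_{j=1}^Ju_j=[g_J]$, inequality (\ref{basic}) gives
$$
  |F_S-f|\le\one_{\{f\ne g_J\}}+\sum_{j=1}^J\delta_j\one_{D_j}.
$$
The numbers $\delta_j$ increase geometrically. At each point, the last sum is therefore bounded by a constant times its largest term, and its square is $\lesssim\sum_j\delta_j^2\one_{D_j}$. As $1/n\le N^{-\theta}$ and $2^{-Jp}\lesssim N^{-\theta}$, the right-hand side of (\ref{oracle}) is
$$
 \lesssim N^{-\theta}+\sum_{j=1}^J2^{-jp}\delta_j^2
 =N^{-\theta}+N^{-2/(2+\gamma)}\sum_{j=1}^J2^{j\gamma(2-p)/(2+\gamma)}.
$$
For $p>2$ the sum on the right is bounded, and for $p=2$ it equals $J$. For $p<2$ the sum on the left is bounded by a constant times its last term, which is at most $2^{-Jp}$. This proves (ii).

\medskip\noindent
Part (iii). We apply Lemma \ref{lem.prod} to the family indexed by $a=(i,k,v,r)$, where
\begin{itemize}
\item $i,k\ge1$ and $r\ge0$ are integers with $2^{(i+k-1)\gamma}\le n$ and $2^r\le\sqrt n$,
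\item $v=h-h'$ with $h\in\cN_{i,k}$, $h'\in\cN_{i,k-1}$, and $\|v\|_\infty\le3\cdot2^{-k}$.
\end{itemize}
Put $v_a:=v$, $\eta_a:=2^{k-r}/6$, and $c_a:=c_{i,k}$. Then $\eta_a\|v_a\|_\infty\le1/2$, and $\sum_ae^{-c_a}/\eta_a\le6\sqrt n$ by (\ref{kraft}). Let $\hat f:=n^{-1}\sum_tf_t$.

For $j,k\ge1$ put $v_{j,k}:=u_{j,k}-u_{j,k-1}$. By (\ref{basic}),
\begin{equation}\label{atoms}
  |v_{j,k}|\le3\cdot2^{-k}\one_{D_j}\qquad\text{and}\qquad f=\sum_{j,k\ge1}v_{j,k}.
\end{equation}
Indeed, the series converges absolutely in $L_1(\mu)$, its sum over $k$ is $u_j$, and $[g_j]\to f$ in $L_1(\mu)$. Define
$$
  z_{j,k}:=j(p+\gamma)+k\gamma,\qquad R_{j,k}:=\bigl(N2^{-z_{j,k}}\bigr)^{1/2}\le\sqrt n.
$$
If $R_{j,k}\ge1$, choose $r$ with $2^r\le R_{j,k}<2^{r+1}$. Then $a=(i_0+j,k,v_{j,k},r)$ is an admissible index, because $2^{(i_0+j+k-1)\gamma}\le L^\gamma N=n$. Put $\lambda_a:=1$ for these indices and $\lambda_a:=0$ for all others. For each selected index, (\ref{basic}), (\ref{cost}), and (\ref{atoms}) give
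$$
 \eta_a\int v_{j,k}^2\,d\mu+\frac{c_a}{n\eta_a}
 \lesssim\frac{2^{-k-jp}}{R_{j,k}}+\frac{2^{(j+k)\gamma}}{N}\,2^{-k}R_{j,k}
 =2\,\frac{2^{-k-jp}}{R_{j,k}}.
$$
Each remaining term of the series in (\ref{atoms}) has $L_1(\mu)$-norm $\lesssim2^{-k-jp}$. We take expectations in Lemma \ref{lem.prod} and use the convexity of $\cR$. This yields
\begin{equation}\label{double}
 \E\,\cR(\hat f)-\cR(f)\lesssim n^{-1/2}+\sum_{j,k\ge1}2^{-k-jp}\min\bigl\{1,(2^{z_{j,k}}/N)^{1/2}\bigr\}.
\end{equation}

It remains to evaluate the sum. Put $\zeta:=\min\{\theta,1/\gamma\}$. Let $\chi:=1$ if $\theta=1/\gamma$, and $\chi:=0$ otherwise. We have
$$
  k+jp=\zeta z_{j,k}+(\theta-\zeta)\,j(p+\gamma)+(1/\gamma-\zeta)\,k\gamma.
$$
For an integer $s\ge0$, consider the pairs with $s\le z_{j,k}<s+1$. There are $\lesssim s+1$ of them, and only boundedly many for each fixed $j$ or each fixed $k$. If $\chi=0$, one of the last two terms above has a positive coefficient and produces a geometric series. Hence
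$$
  \sum_{s\le z_{j,k}<s+1}2^{-k-jp}\lesssim(s+1)^\chi\,2^{-\zeta s}.
$$
The double sum in (\ref{double}) is therefore bounded by a constant times
$$
 \sum_{s\ge0}(s+1)^\chi2^{-\zeta s}\min\bigl\{1,(2^s/N)^{1/2}\bigr\}\lesssim
 \begin{cases}
  N^{-\zeta}(\log(eN))^{\chi},&\zeta<1/2,\\
  N^{-1/2}(\log(eN))^{\chi+1},&\zeta=1/2,\\
  N^{-1/2},&\zeta>1/2.
 \end{cases}
$$
The right-hand side equals $\Psi_N(\theta,1/\gamma,1/2)$. Since $n\ge N$, this proves (iii).
\end{proof}

The sequential rules in parts (i) and (iii) also work for arbitrary, non-random sequences. If $\mu$ is the empirical measure of $x_1,\ldots,x_n$, then $\sum_t\phi(x_t)=n\int\phi\,d\mu$ for every $\phi$, and this identity replaces the expectations in the proof. The number of errors larger than $\delta$ in (i), and the regret against $f$ in (iii), are thus at most $n$ times the stated bounds.

We next show that the exponents cannot be improved, even for the strong class. The proof applies Assouad's method, see \citet{Tsybakov2009}, to one heavy atom and many light ones. Such a configuration is also used by \citet{HKK2023}.

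\begin{theorem}\label{thm.lower}
Assume (M) or (C), together with (P). Let $\gamma=d/\beta$, $p\in(0,\infty)$, $L_0:=2^{1+1/p}(2/b)^\beta$, and $L_0\le L\le n^{1/\gamma}$. For every learning rule, possibly randomized, each inequality below holds for some $\PP$ and some $f\in\cS_{p,L}(\mu)$ of the indicated type.
\begin{enumerate}
\item With $Y=f(X)$, for given $\delta\in(0,1/4]$ and $q>0$,
\begin{align*}
 \E\,\mu(|\hat f-f|>\delta)&\gtrsim\min\{1,(\delta^\gamma N)^{-\theta}\},\\
 \E\int|\hat f-f|^q\,d\mu&\gtrsim N^{-\min\{\theta,\,q/\gamma\}}.
\end{align*}
\item With $\E(Y|X)=f(X)$,
$$
 \E\int(\hat f-f)^2\,d\mu\gtrsim N^{-\min\{\theta,\,2/(2+\gamma)\}}.
$$
\item With the absolute loss and no restriction on $Y$,
$$
 \E\,\cR(\hat f)-\cR(f)\gtrsim N^{-\min\{\theta,\,1/\gamma,\,1/2\}}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{thm.lower}]
For $a\in(0,1/2]$ and $m\in(0,1]$, put
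$$
  K:=\Bigl\lfloor\Bigl(\frac{L}{L_0\,a\,m^{1/p}}\Bigr)^{\gamma}\Bigr\rfloor\ge1,
$$
and take $x_0,\ldots,x_K$ from (P). Let $\mu$ give mass $1-m$ to $x_0$ and mass $m/K$ to each other point. The open balls $B_i$ with centre $x_i$ and radius $bK^{-1/d}/2$, $1\le i\le K$, are disjoint and have distance at least $b/2$ from $x_0$. For $\sigma\in\{-1,1\}^K$, put $f_\sigma:=1/2+a\sigma_i$ on $B_i$ and $f_\sigma:=1/2-a$ elsewhere. Constant polynomials show that
$$
 \Lambda_{f_\sigma}(x_0)\le(2/b)^\beta\le2^{-1/p}L,\qquad
 \Lambda_{f_\sigma}(x_i)\le2a(2/b)^\beta K^{1/\gamma}\le(2m)^{-1/p}L.
$$
Hence $f_\sigma\in\cS_{p,L}(\mu)$. Put $m_0:=(4L_0^\gamma)^{-\theta}$. The expected number of observations at each light atom is
\begin{equation}\label{nu}
  \nu:=\frac{nm}K\le2L_0^\gamma Na^\gamma m^{1/\theta}=\frac12\,Na^\gamma(m/m_0)^{1/\theta}.
\end{equation}

At $x_0$ let $Y=1/2-a$. At $x_i$ we use one of two models. In the first, $Y=f_\sigma(x_i)$, and we require $\nu\le1/2$. In the second, $Y$ is Bernoulli with mean $1/2+\tau\sigma_i$, where $0<\tau\le1/4$, and we require $\nu\tau^2\le1/32$.

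In both models, changing one $\sigma_i$ changes the law of the sample by at most $1/2$ in total variation. In the first model, $x_i$ is observed with probability at most $\nu$. In the second, the Kullback--Leibler divergence equals
$$
  2\nu\tau\log\frac{1+2\tau}{1-2\tau}\le16\nu\tau^2\le\frac12,
$$
and Pinsker's inequality applies. Let $\sigma$ be uniformly distributed. Put $\hat\sigma_i:=1$ if $\hat f(x_i)\ge1/2$, and $\hat\sigma_i:=-1$ otherwise. Then $\hat\sigma_i\ne\sigma_i$ has probability at least $1/4$. Thus the atoms with a wrong sign have expected total mass at least $m/4$. At each of them $|\hat f(x_i)-f_\sigma(x_i)|\ge a$. Every lower bound for the average over $\sigma$ holds for some fixed $\sigma$. In the choices below, the requirement on $\nu$ follows from (\ref{nu}).

Part (i). Use the first model with $a=2\delta$ and $m=m_0\min\{1,(a^\gamma N)^{-\theta}\}$. This gives the first bound. The second follows by Markov's inequality with $\delta=1/4$ and with $\delta=N^{-1/\gamma}/4$.

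Part (ii). Use the second model with $\tau=a$. The risk is at least $ma^2/4$. Take $(a,m)=(1/4,m_0N^{-\theta})$ and $(a,m)=(N^{-1/(2+\gamma)}/4,m_0)$.

Part (iii). Use the second model with $a=1/2$. Then $f_\sigma$ minimizes the conditional absolute loss at every atom, and a wrong sign increases this loss by at least $\tau$. The excess risk is thus at least $m\tau/4$. Take $(\tau,m)=(1/4,m_0N^{-\theta})$ and $(\tau,m)=(N^{-1/2}/4,m_0)$. The remaining bound $N^{-1/\gamma}$ follows from part (i) with $q=1$.
\end{proof}

\begin{example}[Classification]
Assume (M) or (C), together with (P). Let $p=1$, and let $Y$ and $f$ take values in $\{0,1\}$. If $U$ is an independent uniform variable on $[0,1]$, the classifier $\one_{\{\hat f>U\}}$ has expected error $\E|Y-\hat f(X)|$. Hence Theorem \ref{thm.upper} bounds its excess error. The constructions with $a=1/2$ in the last proof have binary labels and binary $f_\sigma$. For binary functions that are smooth on average, the noise-free minimax error is therefore of order $N^{-\theta}$. The agnostic minimax excess error is of order $N^{-\min\{\theta,1/2\}}$, up to a factor $\log(eN)$ if $\beta=d$.
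\end{example}

\begin{example}[Jumps along an arbitrary set]
In setting (C), let $S\subset\cX$ be closed and non-empty. Suppose that, for every $x\notin S$, the function $f$ coincides on the open ball of radius $\rho(x,S)$ around $x$ with some function of $C^\beta(\cX)$-norm at most $M$. Its Taylor polynomial at $x$ shows that $\Lambda_f(x)\le C(1+M)\rho(x,S)^{-\beta}$. If $\mu\{x:\rho(x,S)\le h\}\le Ch^\alpha$ for all $h>0$, then $f\in\cW_{p,L}(\mu)$ with $p=\alpha/\beta$ and a constant $L$. For $\alpha>2\beta$, Theorem \ref{thm.upper}(ii) gives the classical rate $n^{-2\beta/(2\beta+d)}$. No regularity of $S$ and no density of $\mu$ are needed.
\end{example}

\begin{example}[Sobolev spaces]
In setting (M), suppose that
$$
  |f(x)-f(x')|\le\bigl(G(x)+G(x')\bigr)\rho(x,x')^\beta
$$
for all $x,x'$ outside a $\mu$-null set, where $G\ge0$ and $\|G\|_{L_p(\mu)}\le L/2$. For $\beta=1$ this is the Sobolev condition of \citet{Hajlasz1996}, taken with respect to the unknown measure $\mu$. Theorem \ref{thm.mcshane}, applied on $\{G\le M/2\}$ minus the null set and followed by clipping, gives $f\in\cL_{p,L}(\mu)$. So Theorem \ref{thm.upper} applies, without a doubling condition on $\mu$. One may also take for $E$ the reproducing kernel Hilbert space $H^s([0,1]^d)$, $s>d/2$, which has entropy exponent $d/s$ by \citet{BS1967}.
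\end{example}

\begin{example}[A fast algorithm]\label{ex.fast}
Assume (C), $p=1$, $N\ge1$, and $f\in\cW_{1,L}(\mu)$. Here Lemma \ref{lem.prod} can be run with a small family, which gives a tree algorithm of the type studied by \citet{LGW2025}. Consider the dyadic partitions of $\cX$ into cubes $Q$ of volume at least $1/n$, with corner $x_Q$ and side length $h_Q$. Use the $O(n)$ functions
$$
  \pm\kappa'\,\one_Q(x)\bigl((x-x_Q)/h_Q\bigr)^\alpha,\qquad|\alpha|<\beta,
$$
where $\kappa'$ is a large constant. Give each of them $c=\log(en)$ and all rates $\eta=2^{-r}/(2\kappa')$ with $1\le2^r\le\sqrt n$. Then $\sum_ae^{-c_a}/\eta_a\lesssim\sqrt n$, and each step involves only $O(\log^2(en))$ weights.

Let $T_Q\in\Pi$ be a best uniform approximation of $f$ on $Q$. Its error $e_Q$ is at most $\min\{1,\Lambda_f(x)h_Q^\beta\}$ for every $x\in Q$. Let $Q'$ be the parent of $Q$, with $T_{Q'}:=0$ and $e_{Q'}:=1$ if $Q=\cX$. Then $|T_Q-T_{Q'}|\le2e_{Q'}$ on $Q$. By (\ref{markov}), $\one_Q(T_Q-T_{Q'})$ is a combination of the functions attached to $Q$ with coefficients in $[0,e_{Q'}]$. We use these coefficients on all levels up to $I:=\lfloor\log_2(Ln)/(d+\beta)\rfloor$. Note that
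$$
  2^{Id}\le nN^{-\theta}\le n,\qquad N^{-\theta}\le L2^{-I\beta}\le2^\beta N^{-\theta}.
$$
The weak bound on $\Lambda_f$ shows that the remainder has $L_1(\mu)$-norm at most
$$
  \int\min\{1,2^{-I\beta}\Lambda_f\}\,d\mu\lesssim N^{-\theta}\log(en).
$$
For each $Q$, choose the largest $r$ with $2^r\le\max\{1,\sqrt{n\mu(Q)}\}$. Its expected contribution in Lemma \ref{lem.prod} is then $\lesssim e_{Q'}(1+\sqrt{n\mu(Q)})\log(en)$. On level $i\le I$, the weak bound gives $\sum_Qe_{Q'}^2\,\mu(Q)\lesssim\min\{1,L2^{-i\beta}\}$. By the Cauchy--Schwarz inequality,
$$
 \sum_Qe_{Q'}\sqrt{\frac{\mu(Q)}n}\lesssim\Bigl(\frac{2^{id}\min\{1,L2^{-i\beta}\}}{n}\Bigr)^{1/2}\lesssim N^{-\min\{\theta,1/2\}}.
$$
For the last step, the numerator is at most $L^\gamma$ if $d\le\beta$, and at most $L2^{I(d-\beta)}$ if $d\ge\beta$. Summing over the levels, we obtain for $\hat f=n^{-1}\sum_tf_t$ that
$$
  \E\,\cR(\hat f)-\cR(f)\lesssim N^{-\min\{\theta,1/2\}}\log^2(en).
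$$
\end{example}

\end{document}
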